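# How Small Should Budget Increments Be? Convergence Orders of Greedy Gaussian Process Designs with Adaptive Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data for Gaussian process surrogates can be generated greedily: each increment $\Delta$ of a computational budget goes into new simulations or into continuing old ones, whichever reduces the integrated variance most. Experiments favour small increments. We determine how the increments affect convergence when a simulation with tolerance $\epsilon$ costs $\epsilon^{-2s}$, $0<s<1$, as for higher-order finite elements. For Matérn kernels, the work needed to reach the error $\tau$ with small constant increments exceeds the minimal work by the factor $(\Delta\tau^{2s})^{-(1-s)/(1+s)}$, up to constants. It therefore diverges as $\Delta\to0$. We also find the exact order for polynomially growing increments, and show that geometric growth with boundedly many candidates per step converges only logarithmically. For the squared exponential kernel, the best order attainable with constant increments is the arithmetic mean of the finite element order and the Monte Carlo order. A simple feedback rule for the increments restores the optimal order for both kernels.

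## 1 Introduction

When many inverse problems share one expensive forward model, it pays to replace that model by a surrogate trained in advance. The training data come from simulations whose accuracy can be chosen. With finite elements of order $r$ in $l$ space dimensions, a tolerance $\epsilon$ costs about $\epsilon^{-2s}$, where $s=l/(2r)$. A design must therefore specify both where and how accurately to simulate.

Building on [9], Semler and Weiser [11] proposed an incremental method for this task. Each step distributes a budget increment over the existing points and some candidates so as to minimize a weighted norm of the predictive standard deviation. A simulation that is continued is charged only for the additional work. The method has been extended to gradient data [12] and to posterior sampling [15, 16]. In [11, 12], smaller increments are found to be more efficient, and in [11] the total work appears to approach a limit as the increments shrink. Geometric growth of the increments is recommended in [11], while [16] uses constant ones. To our knowledge, no convergence rate is known for any of these choices.

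The available theory concerns other settings. For exact data and Sobolev kernels, repeatedly choosing a point of nearly maximal variance gives optimal rates and quasi-uniform points [10, 14, 18]. Learning curves for noisy data are derived in [7]. Sequential minimization of the integrated variance is studied in [1, 19], with observations of equal cost. Frazier and Powell [6] showed, for ranking and selection, that myopic rules can stall when small amounts of information are nearly worthless. A related mechanism is at work here.

Here, we ask what convergence order the incremental method has, and how it depends on the increments. We treat $s<1$, where the design problem is nonconvex. For the Matérn kernel of smoothness $\nu$ in $d$ parameters, we prove that the work needed for the error $\tau$ is

$$
W_{\rm optimal}\asymp\tau^{-d/\nu-2s},\qquad W_{\rm greedy}\asymp\Delta^{-\frac{1-s}{1+s}}\,\tau^{-d/\nu-\frac{4s}{1+s}},
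$$

uniformly in small constant increments $\Delta$. The reason is that a small increment buys very little precision at a new point. The method keeps refining old simulations until their tolerance is about $\tau^{2/(1+s)}$, although $\tau$ would suffice. Among the schedules $\Delta_n\asymp n^a$ with boundedly many candidates per step, exactly one is optimal. Spending in each step the price of one simulation at the current predictive accuracy is optimal as well, and requires no knowledge of $\nu$.

Section 2 fixes the model and the class of algorithms. Section 3 contains the convergence analysis. Section 4 evaluates the results in two examples.

## 2 Surrogate models with tunable accuracy

We use the model of [11] with a scalar output, fixed hyperparameters and the mean squared error criterion.

### 2.1 The Gaussian process model

Let $\mathcal X\subset\mathbb R^d$ be a closed box with nonempty interior, and let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the norms over $\mathcal X$. The prior has a kernel $k$ with $k(p,p)=1$ and native space $\mathcal H$ on $\mathcal X$.

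**Designs.** A design is a finitely supported function $v:\mathcal X\to[0,\infty)$. Its value $v(p)=\epsilon(p)^{-2}$ is the precision of the evaluation at $p$. Evaluation errors are independent and Gaussian. We write $v(B)=\sum_{p\in B}v(p)$.

**Inference.** The posterior covariance $c$ is the reproducing kernel of $\mathcal H$ under the norm $\|\cdot\|_v$ below. With $c_p=c(p,\cdot)$, the predictive standard deviation $\sigma$ satisfies

$$
\|f\|_v^2:=\|f\|_{\mathcal H}^2+\sum_pv(p)f(p)^2,\qquad
\sigma(p)=\|c_p\|_v=\max_{f\ne0}\frac{|f(p)|}{\|f\|_v}. \tag{1}
$$

Thus $0<\sigma\le1$, $v\sigma^2\le1$, and $\sigma$ decreases as $v$ increases. We put $S=\max_{\mathcal X}\sigma$.

**Kernels.** For the Matérn kernel of smoothness $\nu>0$, we have $\mathcal H=H^m(\mathcal X)$ with equivalent norms, where $m=\nu+d/2$ [17]. For the squared exponential kernel, $\mathcal H$ embeds into $H^m(\mathcal X)$ for every $\nu>0$. Extension to $\mathbb R^d$, dilation and the Sobolev embedding give, for all $r>0$,

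$$
\|f\|_\infty+r^\alpha[f]_\alpha\lesssim r^{-d/2}\|f\|_2+r^\nu\|f\|_{\mathcal H}. \tag{2}
$$

Here $[\cdot]_\alpha$ is the Hölder seminorm with $\alpha=\min(\nu,1)/2$. Results derived from (2) hold for the squared exponential kernel with every $\nu$.

Let $\phi_{x,r}=\phi((\cdot-x)/r)$, where $\phi$ is smooth, supported in the open unit ball, and satisfies $0\le\phi\le1=\phi(0)$. For the Matérn kernel and $r\le1$,

$$
\sigma(x)^{-2}\le\|\phi_{x,r}\|_v^2\le Cr^{-2\nu}+v(B(x,r)). \tag{3}
$$

### 2.2 Accuracy and work

Fix $0<s<1$. The work spent at $p$ is $u(p)=v(p)^s$. We define

$$
W=\sum_pu(p),\qquad E=\|w\sigma\|_2,\qquad g(p)=\|wc_p\|_2^2=-\frac{\partial E^2}{\partial v(p)}.
$$

The weight $w$ transports surrogate errors into parameter errors. We assume that it is measurable and lies between two fixed positive constants. Constants in $\lesssim$ and $\asymp$ may depend on these bounds, on $k,\nu,\mathcal X,s$, and on the number $\gamma$ introduced below.

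Apply (2) to $c_p$, with $r^\nu$ a small multiple of $\sigma(p)$. Together with $|c(p,x)|\le\sigma(p)\sigma(x)$, this yields

$$
\sigma(p)^{4+d/\nu}\lesssim g(p)\le\sigma(p)^2E^2,\qquad S^{2+d/\nu}\lesssim E^2\lesssim S^2. \tag{4}
$$

The following benchmarks come from the usual bump function argument, cf. [18]. Theorem 3.9 shows that the orders in $W$ are attained.

**Theorem 2.1.** *Consider a design with $N$ points and work $W\ge1$. For the Matérn kernel, $E\gtrsim W^{-\nu/(d+2s\nu)}$ and $E\gtrsim N^{-\nu/d}$. For the squared exponential kernel, $E\gtrsim W^{-1/(2s)}$.*

*Proof.* For small $r$, choose $\asymp r^{-d}$ disjoint balls of radius $2r$ in $\mathcal X$. At least half of them carry work $\lesssim Wr^d$, and hence precision $\lesssim(Wr^d)^{1/s}$. Applying (3) on the concentric balls of radius $r$ gives $E^{-2}\lesssim r^{-2\nu}+(Wr^d)^{1/s}$. Take $r\asymp W^{-1/(d+2s\nu)}$ for the first claim. For the second, let $r$ be a small multiple of $N^{-1/d}$, so that half of the balls are empty. Finally, testing (1) with $k(x,\cdot)$ gives $\sigma(x)^{-2}\le1+v(\mathcal X)\le1+W^{1/s}$. ∎

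### 2.3 The incremental design problem

We start from a design $v_1\ne0$. In step $n$, we are given an increment $\Delta_n>0$ and a set $A_n$ consisting of the design points and some candidates. The next design is an exact or approximate solution of

$$
\min E(v)\quad\text{subject to}\quad v\ge v_n,\quad W(v)=W(v_n)+\Delta_n,\quad\operatorname{supp}v\subset A_n. \tag{5}
$$

The weight may change from step to step within its bounds, and may depend on the data. An index $n$ refers to $v_n$.

**Greedy steps.** A point is a *receiver* if its precision increases in the step. A *one-point move* gives the entire increment to a single point of $A_n$. We require that $v_{n+1}$ is feasible for (5) and has the following properties, all with the weight of step $n$.

- **(G1)** Its error is no larger than that of any one-point move.
- **(G2)** At $v_{n+1}$, every receiver maximizes $g(p)v(p)^{1-s}$ over the design points.
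- **(G3)** Shifting a sufficiently small amount of work between two receivers does not reduce the error.

Condition (G2) is the first-order optimality condition. All three conditions hold for global minimizers of (5), including the idealized case $A_n=\mathcal X$. They also hold for the heuristic of [11], which takes the best one-point move and, unless that is stationary, continues to a local minimizer.

**Candidates.** Except in Theorems 3.2 and 3.10, we assume for a fixed $\gamma>0$:

- **(C)** $A_n$ contains a point with $\sigma_n\ge\gamma S_n$.

Offering a maximizer of the acquisition function $w\sigma_n$, as in [11], ensures this.

The *order* of a run is $\liminf_n\log(1/E_n)/\log W_n$.

## 3 Convergence of greedy designs

The relevant measure of an increment is

$$
\eta_n=\Delta_nS_n^{2s},
$$

its ratio to the price of one evaluation with tolerance $S_n$.

### 3.1 A single step

We drop the index $n$ and mark quantities after the step by a prime. The *gain* of a step is $E^2-E'^2$. Put

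$$
\psi(u)=(u+\Delta)^{1/s}-u^{1/s},\qquad\theta=s^{-1}\eta(1+\eta)^{1/s-1}.
$$

The function $\psi$ is strictly increasing. By the rank-one update of the covariance, the one-point move to $p$ has the gain

$$
G(p)=\frac{\psi(u(p))\,g(p)}{1+\psi(u(p))\,\sigma(p)^2}\ \ge\ \frac{\Delta^{1/s}g(p)}{1+\eta^{1/s}}. \tag{6}
$$

**Lemma 3.1.**

(a) *The denominator of $G(p)$ is at most $1+\theta$.*

(b) *For every receiver $p$, the gain is at most $(1+\theta)s^{-1}\Delta\,g'(p)v'(p)^{1-s}$.*

(c) *If there is more than one receiver, each of them satisfies $u'(p)\ge\frac{1-s}8S^{-2s}$.*

*Proof.* For any feasible $v'$, convexity gives $v'-v\le s^{-1}(u'-u)v'^{\,1-s}$. Since $u\sigma^{2s}\le1$,

$$
\sigma^2v'^{\,1-s}\le\sigma^{2s}\big(\sigma^{2s}(u+\Delta)\big)^{1/s-1}\le S^{2s}(1+\eta)^{1/s-1}.
$$

Hence $\sum_p(v'-v)(p)\,\sigma(p)^2\le\theta$, which contains (a).

For (b), form the following matrices over the receivers: $D=\operatorname{diag}(v'-v)^{1/2}$, $T=D[c(p_i,p_j)]D$ and $B=D[\langle wc_{p_i},wc_{p_j}\rangle_{L^2}]D$. Gaussian conditioning gives

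$$
E(v+t(v'-v))^2=E^2-t\operatorname{tr}B(I+tT)^{-1}.
$$

Differentiating at $t=1$ yields $\sum_p(v'-v)(p)g'(p)=\operatorname{tr}B(I+T)^{-2}$. As $B,T\succeq0$ and $\operatorname{tr}T\le\theta$, the gain is at most $1+\theta$ times this sum. By (G2), $\lambda=g'v'^{\,1-s}$ has the same value at all receivers. So the sum is at most $\lambda\Delta/s$.

For (c), take two receivers and evaluate all quantities at $v'$. We have

$$
\big|\partial_{v_i}\partial_{v_j}E^2\big|=2\big|c(p_i,p_j)\langle wc_{p_i},wc_{p_j}\rangle\big|\le2\sigma_i\sigma_j\sqrt{g_ig_j}.
$$

Along $(u_1+t,u_2-t)$, we have $|\dot v_i|=v_i^{1-s}/s$ and $\ddot v_i=(1-s)v_i^{1-s}/(s^2u_i)$. Using $\sigma_i^2v_i^{1-s}\le S^{2s}$ and (G3), we obtain

$$
0\le\frac{d^2E^2}{dt^2}\le\frac\lambda{s^2}\Big(8S^{2s}-(1-s)\big(u_1^{-1}+u_2^{-1}\big)\Big).
$$

Since $\lambda>0$, the claim follows. ∎

Part (c) resembles the lower bounds for nonzero entries in $\ell_2$–$\ell_p$ minimization [2]. The next result shows that first-order optimality alone makes new points expensive.

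**Theorem 3.2.** *If a step satisfying (G2) adds a new point, then*

$$
S'E'\;W'^{\frac{1+s}{2s}}\;\Delta^{\frac{1-s}{2s}}\ \ge\ \|w(1-\sigma_1^2)\|_2>0. \tag{7}
$$

*Proof.* Evaluate all quantities after the step. The new point has $v\le\Delta^{1/s}$ and $g\le S^2E^2$. By (G2), every design point therefore satisfies

$$
v(p)\sqrt{g(p)}\le SE\,\Delta^{\frac{1-s}{2s}}u(p)^{\frac{1+s}{2s}}.
$$

The reproducing property $\langle k(x,\cdot),c_x\rangle_v=1$ reads

$$
1-\sigma(x)^2=\sum_pv(p)k(x,p)c_p(x).
$$

Take weighted $L^2$ norms and use $|k|\le1$, $\sigma\le\sigma_1$ and $(1+s)/(2s)\ge1$. ∎

In the other direction, each step makes some progress.

**Lemma 3.3.** *For $0<\tau\le1$, the set $I_\tau=\{n:\tau/2<S_n\le\tau\}$ satisfies*

$$
\sum_{n\in I_\tau}\min(1,\Delta_n^{1/s}\tau^2)\lesssim\tau^{-d/\nu}. \tag{8}
$$

*If $\Delta_n\gtrsim n^a$ with $a\ge0$, then $S_n\lesssim n^{-b_0}$, where $b_0=\min\big\{\frac\nu d,\frac{1+a/s}{2+d/\nu}\big\}$.*

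*Proof.* By (G1), (C), (4) and (6), the gain of a step $n\in I_\tau$ is $\gtrsim\tau^{2+d/\nu}\min(1,\Delta_n^{1/s}\tau^2)$. It is also $\lesssim\|\sigma_n\|_2^2-\|\sigma_{n+1}\|_2^2$. These differences sum to $O(\tau^2)$, which proves (8).

If $\Delta_n\gtrsim n^a$ and $I_\tau$ has at least $M$ elements, then (8) gives $M\min(1,M^{a/s}\tau^2)\lesssim\tau^{-d/\nu}$. Thus $|I_\tau|\lesssim\tau^{-1/b_0}$. Sum over dyadic $\tau$. ∎

### 3.2 Local variance estimates

In this and the next subsection, $k$ is the Matérn kernel. We associate the length $h=S^{1/\nu}\le1$ with each design.

**Lemma 3.4.** *Every design satisfies the following estimates.*

(a) *$\|f\|_2\lesssim h^{d/2}S\,\|f\|_v$ for all $f\in\mathcal H$.*

(b) *$g(p)\lesssim h^dS^4$ and $\big|\sqrt{g(p)}-\sqrt{g(p')}\big|\lesssim(|p-p'|/h)^\alpha h^{d/2}S^2$.*

(c) *Let $0<\rho\le1$ and $v(B(p,\rho h)\setminus\{p\})\le S^{-2}$. Then, with constants depending on $\rho$,*

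$$
g(p)\asymp\frac{h^d}{(v(p)+S^{-2})^2}.
$$

*Proof.* (a) Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]^d$. Put $\chi_i=\chi(\cdot/r-i)$ for $i\in\mathbb Z^d$. For $r=1$, the map $f\mapsto(\chi_if)_i$ is bounded from $H^m(\mathbb R^d)$ to $\ell^2(H^m)$, by the product rule for integer $m$ and by interpolation otherwise. Extension, dilation and the bounded overlap of the supports give, for $r\le1$,

$$
\sum_i\|\chi_if\|_v^2\lesssim\|f\|_v^2+r^{-2m}\|f\|_2^2.
$$

By (1), $\|\chi_if\|_\infty\le S\|\chi_if\|_v$. For $r=Rh\le1$, we conclude

$$
\|f\|_2^2\le r^d\sum_i\|\chi_if\|_\infty^2\le CR^dh^dS^2\|f\|_v^2+CR^{-2\nu}\|f\|_2^2.
$$

Fix $R$ so large that the last term can be absorbed. If instead $Rh>1$, the claim follows from $\|f\|_2\lesssim\|f\|_v$.

(b) The first bound is (a) for $f=c_p$. By (a) and (2) with $r=h$, we have $|f(p)-f(p')|\lesssim(|p-p'|/h)^\alpha S\|f\|_v$. Hence $\|c_p-c_{p'}\|_v\lesssim(|p-p'|/h)^\alpha S$. Apply (a) once more.

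(c) By (3), $\sigma(p)^2\gtrsim(v(p)+S^{-2})^{-1}$. If $v(p)\le S^{-2}$, the claim follows from (4) and (b).

Otherwise we compare $\ell=v(p)c_p$ with a bump, as is done for Lagrange functions in [4]. Let $v^\circ$ be the design with $p$ removed. For every $\varphi\in\mathcal H$ with $\varphi(p)=1$, we have $\langle\varphi-\ell,f\rangle_v=\langle\varphi,f\rangle_{v^\circ}$ for all $f$. Therefore

$$
\|\varphi-\ell\|_v\le\|\varphi\|_{v^\circ}. \tag{9}
$$

For $\varphi=\phi_{p,\rho h}$, the right-hand side is $\lesssim S^{-1}$. Thus $\|\ell\|_{\mathcal H}\lesssim S^{-1}$ and, by (a), $\|\ell\|_2\lesssim h^{d/2}$. On the other hand, $\ell(p)=v(p)\sigma(p)^2\gtrsim1$. Inequality (2), with $r$ a small multiple of $h$, then gives $\|\ell\|_2\gtrsim h^{d/2}$. Finally, $g(p)\asymp\|\ell\|_2^2/v(p)^2$. ∎

### 3.3 Small increments

Lemma 3.4(c) applies only to points whose close neighbours carry little precision. We show that the method maintains this property by itself, although nothing prevents candidates from lying close to old points.

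Call $p\in\mathcal X$ *light* at time $n$ if $u_n(p)\le\Delta_n$, and *heavy* otherwise. Call a step *opening* if it has a light receiver. If $\eta_n<(1-s)/16$, Lemma 3.1(c) shows that an opening step is a one-point move. By (G1), its receiver maximizes $G$ over $A_n$. For $\eta_n\le1$, (C), (4) and (6) also give

$$
\max_{A_n}G\gtrsim\Delta_n^{1/s}h_n^dS_n^4. \tag{10}
$$

**Lemma 3.5.** *There are constants $\eta_0,\delta_0\in(0,1)$ with the following property. Let $(\Delta_n)$ be nondecreasing with $\eta_n\le\eta_0$ for $n\ge n_0$. Let the points of $v_{n_0}$ have mutual distances at least $\delta h_{n_0}$, where $0<\delta\le\delta_0$. Then for $n\ge n_0$ and distinct $p,p'\in\mathcal X$ with $|p-p'|<\delta h_n$,*

$$
u_n(p)\le u_n(p')\quad\Longrightarrow\quad u_n(p)\le\min\{\Delta_n,\tfrac12u_n(p')\}. \tag{11}
$$

*Proof.* Take $\eta_0<(1-s)/16$. At time $n_0$, the smaller of the two values is zero. Assume the claim at time $n$. Let $|p-p'|<\delta h_{n+1}\le\delta h_n$, with $u_n(p)\le u_n(p')$. If $p$ is not a receiver, (11) persists.

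If $p$ is a receiver, it is light, so it is the only receiver and $u_{n+1}(p)\ge\Delta_n$. It suffices to show $u_n(p')\le\Delta_n/2$, since (11) then holds at time $n+1$ with the roles exchanged.

Suppose that $u:=u_n(p')>\Delta_n/2$. Then $p'\in A_n$. Since $p$ maximizes $G$ and $\psi(u_n(p))\lesssim\Delta_n^{1/s}$, (10) gives $g(p)\gtrsim h_n^dS_n^4$. By Lemma 3.4(b), $g(p')\ge(1-C\delta^\alpha)g(p)$. With Lemma 3.1(a) and (11), we obtain

$$
1\ge\frac{G(p')}{G(p)}\ge\frac{1-C\delta^\alpha}{1+C\eta_0}\cdot\frac{\psi(u)}{\psi(u/2)}.
$$

The last quotient is a continuous function of $u/\Delta_n\in[1/2,\infty)$. It exceeds one and tends to $2^{1/s-1}>1$ at infinity. Its infimum therefore exceeds one, which is a contradiction for small $\eta_0$ and $\delta_0$. ∎

Call an open ball of radius $\delta h_n/2$ a *cell*. By (11), a cell contains at most one heavy point. The work values of its light points are dominated by a geometric sequence with ratio $1/2$. Hence, in each cell,

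$$
\sum_{\rm light}u_n\le2\Delta_n,\qquad\sum_{\rm light}v_n\le(2\eta_n)^{1/s}S_n^{-2}\le S_n^{-2}. \tag{12}
$$

In particular, Lemma 3.4(c) applies to every heavy point, with $\rho=\delta/2$.

The work that the method puts into a single simulation turns out to be

$$
U_n=S_n^{-2s}\eta_n^{-\beta}=S_n^{-4s/(1+s)}\Delta_n^{-\beta},\qquad\beta=\frac{1-s}{1+s}.
$$

**Theorem 3.6.** *Under the assumptions of Lemma 3.5, the following holds for $n\ge n_0$, with constants depending also on $\delta$.*

(a) *If $n_0\le j\le n$ and no step strictly between $j$ and $n$ is opening, then $E_n\gtrsim S_j$. In particular, $E_n\asymp S_n\asymp S_{n+1}$.*

(b) *$W_n-W_{n_0}\lesssim h_n^{-d}\max_{n_0\le j\le n}U_j$.*

(c) *If step $n$ is opening, and $S_n$ and $\eta_n$ lie below a threshold depending on $\delta$, then $W_n\gtrsim h_n^{-d}U_n$.*

*Proof.* (a) Let $Z$ consist of the points that are heavy at time $j$ and the light receiver of step $j$, if there is one. Then $|Z|\lesssim h_j^{-d}$. Every other point stays light and receives nothing before time $n$.

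For a small fixed $\rho\le\delta/2$, the points $x$ at distance at least $\rho h_j$ from $Z$ fill half of $\mathcal X$. For these, (12) gives $v_n(B(x,\rho h_j))\le S_j^{-2}$. So (3) yields $\sigma_n(x)\gtrsim S_j$.

(b) We claim that every receiver $p$ of step $n$ has $u_{n+1}(p)\lesssim U_n$. If $p$ is light at time $n+1$, then (a) gives $u_{n+1}(p)\le S_{n+1}^{-2s}\lesssim S_n^{-2s}\le U_n$. If it is heavy, combine (G1), (10), Lemma 3.1(b) and Lemma 3.4(c) for $v_{n+1}$:

$$
\Delta_n^{1/s}h_n^dS_n^4\lesssim\Delta_n\,h_n^d\,v_{n+1}(p)^{-1-s}.
$$

This is the claimed bound.

At time $n$ there are $O(h_n^{-d})$ heavy points. Each is either unchanged since $n_0$ or carries work $\lesssim\max_{n_0\le j\le n}U_j$. By (12), the light points together carry work $\lesssim h_n^{-d}\Delta_n\le h_n^{-d}U_n$.

(c) We drop the index $n$. The receiver is light and maximizes $G$, so Lemma 3.4(b) gives $\max_AG\lesssim\Delta^{1/s}h^dS^4$. For a heavy point $p$, we have $\psi(u(p))\ge\Delta v(p)^{1-s}/s$. Lemmas 3.1(a) and 3.4(c) then give

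$$
G(p)\gtrsim\frac{\Delta\,v(p)^{1-s}h^d}{(v(p)+S^{-2})^2}.
$$

Comparing the two bounds yields

$$
(u(p)/\Delta)^{(1-s)/s}\lesssim(1+v(p)S^2)^2.
$$

If $v(p)S^2\le1$, this implies $u(p)\lesssim\Delta$. Otherwise it implies $u(p)\gtrsim U$.

Now let $x\in\mathcal X$ and $Rh\le1$. By (3),

$$
S^{-2}\le CR^{-2\nu}S^{-2}+v(B(x,Rh)).
$$

Fix $R$ with $CR^{-2\nu}\le1/2$, and assume $S$ so small that $Rh\le1$. Then $v(B(x,Rh))\ge S^{-2}/2$. This ball is covered by boundedly many cells. By (12), its points with $u\lesssim\Delta$ contribute precision $\lesssim\Delta^{1/s}=\eta^{1/s}S^{-2}$. For small $\eta$, the ball must therefore contain a point with $u\gtrsim U$. There are $\gtrsim h^{-d}$ disjoint balls of this kind. ∎

### 3.4 Choosing the increments

We can now determine the work. Put $\kappa=d/\nu+4s/(1+s)$, so that $h_n^{-d}U_n=S_n^{-\kappa}\Delta_n^{-\beta}$.

**Theorem 3.7 (constant increments).** *Consider the Matérn kernel and a fixed initial design. There are $\Delta_*,\tau_*>0$ such that, for all constant increments $\Delta\le\Delta_*$ and all $\tau\le\tau_*$, the first design with $E_n\le\tau$ has the work*

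$$
W_n\asymp\tau^{-d/\nu-2s}\,\big(\Delta\tau^{2s}\big)^{-\frac{1-s}{1+s}}.
$$

*The constants may depend on the initial design, but not on $\Delta$, $\tau$ or the choices made during the run.*

*Proof.* Since $\eta_n\le\Delta$, Theorem 3.6 applies with $n_0=1$ and a number $\delta$ depending only on $v_1$. The index $n$ exists by Lemma 3.3, and exceeds one for small $\tau$. From $E_n\le\tau<E_{n-1}$ and part (a), we get $S_n\asymp\tau$. As $U_j$ is nondecreasing, part (b) gives $W_n\lesssim\tau^{-\kappa}\Delta^{-\beta}$.

For small $\tau$, some step before $n$ is opening, since otherwise (a) would give $\tau\gtrsim S_1$. For the last such step $j$, part (a) gives $S_j\lesssim\tau$. Part (c) then yields $W_n\ge W_j\gtrsim\tau^{-\kappa}\Delta^{-\beta}$. ∎

The first factor is the minimal work, and the second is the price of small increments. The proof locates the excess: throughout $\mathcal X$, simulations are run to a tolerance of order $\tau^{2/(1+s)}\Delta^{\beta/(2s)}$.

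**Theorem 3.8 (growing increments).** *Consider the Matérn kernel and put $a_*=2s\nu/d$. The following holds with constants that may depend on the run.*

(a) *If $\Delta_n\asymp n^a$ is nondecreasing and $0\le a<a_*$, then*

$$
E_n\asymp n^{-b}\asymp W_n^{-b/(1+a)},\qquad b=\frac{1+s+2a}{4s+(1+s)d/\nu}.
$$

(b) *If $\Delta_n\gtrsim n^{a_*}$ and the number of candidates per step is bounded, then $E_n\asymp n^{-\nu/d}$.*

*Proof.* In case (b), Lemma 3.3 applies with $b_0=\nu/d$. Since $v_n$ has $O(n)$ points, Theorem 2.1 gives the matching lower bound.

In case (a), the inequality $a<a_*$ implies $2sb_0>a$. So Lemma 3.3 yields $S_n\to0$ and $\eta_n\to0$. Choose $n_0$ and then $\delta$ as required in Lemma 3.5. Note that $W_n\asymp n^{1+a}$ and $b\kappa=1+a+a\beta$.

By Theorem 3.6(a), there are infinitely many opening steps. For each sufficiently late opening step $j$, Theorem 3.6(c) gives $j^{1+a}\gtrsim S_j^{-\kappa}j^{-a\beta}$, that is, $S_j\gtrsim j^{-b}$. Applying Theorem 3.6(a) to the last opening step before $n$ gives $E_n\gtrsim n^{-b}$, and hence $S_n\gtrsim n^{-b}$.

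Consequently $U_j\lesssim j^{1+a-bd/\nu}$. This exponent is positive because $b<\nu/d$. Theorem 3.6(b) now yields

$$
n^{1+a}\lesssim S_n^{-d/\nu}\,n^{1+a-bd/\nu},
$$

so $S_n\lesssim n^{-b}$. ∎

**Corollary 3.8.1.** *For the Matérn kernel and boundedly many candidates per step, a nondecreasing schedule $\Delta_n\asymp n^a$ has the optimal order $\nu/(d+2s\nu)$ if and only if $a=a_*$. Geometrically growing increments give $E_n\asymp(\log W_n)^{-\nu/d}$.*

*Proof.* The order $b/(1+a)$ increases strictly on $[0,a_*)$. The order $\nu/(d(1+a))$ decreases strictly on $[a_*,\infty)$. Both expressions equal $\nu/(d+2s\nu)$ at $a_*$. For geometric growth, $\log W_n\asymp n$. ∎

The right increments can be read off from the surrogate itself.

**Theorem 3.9 (feedback rule).** *Let $\Delta_n\asymp S_n^{-2s}$. For the Matérn kernel, $E_n\asymp W_n^{-\nu/(d+2s\nu)}$ for large $n$. For the squared exponential kernel, the run has the optimal order $1/(2s)$.*

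*Proof.* By (8), $|I_\tau|\lesssim\tau^{-d/\nu}$. The steps in $I_\tau$ therefore cost $O(\tau^{-d/\nu-2s})$. Summing over dyadic $\tau$ gives $W_n-W_1\lesssim S_n^{-d/\nu-2s}$. For the squared exponential kernel, this holds for every $\nu$. Combine it with $E_n\lesssim S_n$ and Theorem 2.1. ∎

**Remark.** The loss under constant increments is caused by the concave work model. Lemma 3.3 also holds for $s=1$, and then gives the optimal order $\nu/(d+2\nu)$ for constant increments.

The loss under geometric growth is caused by the limited number of candidates. A global minimizer of (5) with $A_n=\mathcal X$ is at least as good as $\max(v_n,v)$ for every design $v$ of work $\Delta_n$. It is therefore optimal up to constants when $\Delta_n\asymp W_{n+1}$.

### 3.5 The squared exponential kernel

Let $k(p,p')=\exp(-\frac12|\Lambda(p-p')|^2)$ with an invertible matrix $\Lambda$. This is the kernel used in [11]. In this subsection, we do not assume (C).

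**Theorem 3.10.**

(a) *With constant increments, the order is at most*

$$
\frac{1+s}{4s}=\frac12\Big(\frac1{2s}+\frac12\Big),
$$

*however the candidates are chosen.*

(b) *There are an initial design and a rule offering at most one candidate per step for which every run with constant increments has exactly this order.*

(c) *For $d\ge2$, geometrically growing increments with boundedly many candidates per step give the order zero.*

*Proof.* Put $e(p)=\exp(-\frac12|\Lambda p|^2)$ and $t_r=(r!)^{-1/2}$, where $r\ge1$ now denotes a polynomial degree. Constants $C\ge1$ may change from line to line and are independent of $r$.

The functions $e(p)(\Lambda p)^\mu/\sqrt{\mu!}$, $\mu\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$ [13]. By Bernstein's growth inequality and Cauchy's estimate, the coefficients of a polynomial $Q$ of degree at most $r$ are bounded by $C^r\|Q\|_\infty$. Hence

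$$
\|eQ\|_{\mathcal H}\le C^rt_r^{-1}\|Q\|_\infty. \tag{13}
$$

Truncating the basis expansion of $f\in\mathcal H$ gives a polynomial $Q$ of degree less than $r$ with

$$
\|f/e-Q\|_\infty\le C^rt_r\|f\|_{\mathcal H}. \tag{14}
$$

(c) A design with $N$ points lies in the zero set of a nonzero polynomial of degree $r\lesssim N^{1/d}$. By (1) and (13), $S\ge C^{-r}t_r$. With (4) and $N\lesssim n$, we obtain $\log(1/E_n)\lesssim n^{1/d}\log n=o(n)$, whereas $\log W_n\asymp n$.

(a) If only finitely many points are ever added, the same estimate bounds $E_n$ from below. Otherwise (7) holds for infinitely many steps. By (4), the designs after these steps satisfy

$$
E^{1+2/(2+d/\nu)}\gtrsim W^{-(1+s)/(2s)}.
$$

Let $\nu\to\infty$.

(b) *The candidates.* Choose a Leja sequence on each edge of $\mathcal X$. Enumerate the tensor product points as $z_1,z_2,\dots$ by increasing total degree of their multi-indices. Let $r=r(N)$ be the degree of $z_N$.

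The points $z_1,\dots,z_N$ are unisolvent for the span of the corresponding monomials, which contains all polynomials of degree less than $r$. The interpolation operator is the sum, over these multi-indices, of tensor products of univariate Newton increments [3]. The Leja property bounds the normalized Newton polynomials by one. By induction, the univariate increment of degree $j$ has norm at most $2^j$. The Lebesgue constant is thus at most $N2^r\le C^r$.

Start with a design on $z_1,z_2$. When the design points are $z_1,\dots,z_N$, offer $z_{N+1}$ if and only if $\sigma(z_i)\le t_r$ for all $i\le N$. We establish three estimates, valid at all times.

*First, $S\le C^rt_r$.* Suppose a candidate is offered, and let $\|f\|_v\le1$. Then $|f(z_i)|\le t_r$ for $i\le N$. The polynomial from (14) is therefore bounded by $C^rt_r$ at these points, and by interpolation on all of $\mathcal X$. This proves the estimate whenever a candidate is offered. It holds initially and persists, because $S$ is nonincreasing and adding a point raises $r$ by at most one.

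*Second, some point of $A_n$ has $\sigma\ge C^{-r}t_r$.* This is clear if no candidate is offered. Otherwise, let $Q$ be the Lagrange polynomial of $z_{N+1}$ for the first $N+1$ points. Test (1) with $eQ$ and use (13).

*Third, $g(z_i)\le C^rv(z_i)^{-2}$ for $i\le N$.* Use (9) with $\varphi=eQ_i/e(z_i)$, where $Q_i$ is the Lagrange polynomial of $z_i$ for the first $N$ points. By (13) and the first estimate,

$$
\|v(z_i)c_{z_i}\|_\infty\le\|\varphi\|_\infty+S\|\varphi\|_{\mathcal H}\le C^r.
$$

*The work.* Fix $\nu$, and let constants depend on $\nu$ and $\Delta$. By the second estimate, (G1), (4) and (6), each step gains at least $C^{-r}t_r^{4+d/\nu}$. By the third estimate and Lemma 3.1(b), it gains at most $C^rv'(p)^{-1-s}$ for every receiver $p$. In both bounds, $r$ may be taken to be the degree after the step. Since $r$ is nondecreasing, all design points satisfy $v^{1+s}\le C^rt_r^{-4-d/\nu}$. Therefore

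$$
W_n\le C^r\,t_r^{-(4+d/\nu)s/(1+s)},\qquad E_n\le C^rt_r.
$$

As $W_n\to\infty$, we have $r\to\infty$, and $C^r=t_r^{-o(1)}$. The order is thus at least $(1+s)/((4+d/\nu)s)$. Let $\nu\to\infty$ and use (a). ∎

Here $1/(2s)$ is the order of the finite element solver, and $1/2$ is the order of averaging independent repetitions. With constant increments, the method can realize half of the difference between them, and no more.

## 4 Examples

Both examples use $s=1/2$, the value for quadratic elements in two space dimensions used in [11].

### 4.1 Two uncorrelated points

The mechanism is visible in the toy model $E^2=(1+u_1^2)^{-1}+(1+u_2^2)^{-1}$, started at $u=(1,0)$. For a small increment, refining the first point gains about $2\Delta u_1/(1+u_1^2)^2$. Opening the second gains about $\Delta^2$. The second point is therefore opened only when $u_1\approx(2/\Delta)^{1/3}$, which displays the exponent $\beta=1/3$.

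For $\Delta=10^{-6}$, this happens after about 126 units of work. Until then $E^2>1$, although the design $(1,1)$ attains $E^2=1$ with two units.

### 4.2 A finite element model with two parameters

For $d=2$, the results give the following work for reaching the error $\tau$, with boundedly many candidates per step. The last column holds up to factors $\tau^{o(1)}$.

| Increments | Matérn, $\nu=3/2$ | Matérn, $\nu=5/2$ | Squared exponential |
|---|---|---|---|
| constant | $\tau^{-8/3}$ | $\tau^{-32/15}$ | $\tau^{-4/3}$ at best |
| geometric | $\exp(\Theta(\tau^{-4/3}))$ | $\exp(\Theta(\tau^{-4/5}))$ | no polynomial bound |
| $\Delta_n=1/S_n$ (optimal) | $\tau^{-7/3}$ | $\tau^{-9/5}$ | $\tau^{-1}$ |

These statements are asymptotic and do not contradict the experiments in [11]. By Theorem 3.7, the penalty grows only like $(\Delta\tau)^{-1/3}$, so increments a thousand times too small cost a factor of order ten. Over a moderate range of increments, such a minimum is hard to distinguish from a plateau.

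## 5 Conclusion

For $s<1$, the budget increments determine the convergence order of greedy designs with adaptive tolerances. Small increments make the method oversolve its existing simulations, and the work diverges as they tend to zero. Geometrically growing increments outrun a bounded supply of candidates. Setting the increment to the price of one simulation at the largest current standard deviation avoids both losses.

The results concern the error and work models of [11], with independent evaluation errors, fixed hyperparameters and weights bounded above and below. For Matérn kernels, the bounds are two-sided and cover every candidate rule satisfying (C). For the squared exponential kernel, the bound $(1+s)/(4s)$ holds for all rules, but we have shown that it is attained only for one particular rule. Whether maximizing $w\sigma$ attains it remains open, and appears to require bounds on Lebesgue constants of multivariate greedy points, cf. [5, 8].
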